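# One-Shot Scalar Quantizers Approach Gaussian Berger–Tung Coding with a Logarithmic Overhead per Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study estimation from arbitrarily correlated observations under a total bit constraint. Each sensor sends one fixed-length message about a single observation, without feedback. The observations are Gaussian or log-concave with known covariance, and the nodes share a random seed. For every Gaussian Berger–Tung operating point with sum rate $R$ and effective dimension $d$, we give a scheme that activates $O(d)$ sensors and sends $R+O(d\log(2+R/d))$ bits. Its error matrix is within any prescribed factor greater than one of the Berger–Tung error matrix, and the implied constants depend only on that factor. For large $R/d$, the order of the overhead is optimal in the worst case.

Consequently, $(1+\eta)B$ bits suffice to come within a factor $C_\eta$ of the mean square error (MSE) of any centralized block code of rate $B$, simultaneously at all sites whose noise variance is at most that MSE. For Gaussian models with independent noises of any level, we prove such a guarantee against all interactive distributed block codes in two cases: the normalized error determinant in heterogeneous networks, and the average MSE of stationary fields in homogeneous networks.

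## I. INTRODUCTION

A wireless sensor network measures a physical quantity at many places and reports to a fusion center. The nodes are simple, and their measurements are often strongly correlated. Since they share one channel, the relevant cost is the total number of transmitted bits. The designer must decide how many sensors should speak and how many bits each should send.

This tradeoff was studied for a scalar parameter in [1]. Using the probabilistic quantizer of [2], that work gave a selection and allocation rule within a factor 2.2872 of a lower bound for quasi-BLUE systems. In [3], the minimax order over all quantizers was found for a scalar parameter in identical Gaussian noises. For fields, the work of [4] showed that the total rate diverges with the sensor density if all sensors use identical scalar quantizers. The works of [5] and [6] obtained bounded rates for stationary Gaussian fields by Berger–Tung coding [7], and [5] also did so by scheduling scalar quantizers. Berger–Tung coding is optimal for a scalar Gaussian parameter in independent Gaussian noises [8], [9], but it requires long blocks of observations. In [10], one-shot modulo quantizers were designed for general covariances. Their guarantee concerns the probability of overload, with a margin per sensor that grows with the number of sensors.

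As far as we know, no earlier result bounds the loss of one-shot scalar quantization uniformly over the covariance, the network size and the bit budget. This paper gives such a bound, for known covariance and a shared seed. The contributions are:

(i) For Gaussian or log-concave observations, a selection and quantization method that approaches every Gaussian Berger–Tung point with $O(d\log(2+R/d))$ extra bits (Theorem 1).

(ii) Gaussian networks in which every one-shot scheme needs this order of overhead, for large $R/d$ (Theorem 2).

(iii) Constant-factor comparisons with arbitrary block codes, using $1+\eta$ times their rate. Theorem 3 treats log-concave observations of a field, down to the noise level. Theorem 4 treats Gaussian models with independent noises of any level, for the error determinant and for stationary fields in homogeneous networks.

The main obstacle is overload. With a bounded margin per sensor, some residues in a large network will be unwrapped incorrectly, and each mistake corrupts later predictions. We allow these mistakes, make them conditionally unbiased, and control their propagation with a graded family of moment bounds.

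Several tools are borrowed. The selection step uses the barrier method of [11], whose dimension-free form appears in [12]. The bias is removed by randomized telescoping [13]. Related decoder-side constructions occur in [14] and in recent work on one-bit mean estimation [15], [16].

Section II gives the model and the background. Section III presents the method and the matching lower bound, and Section IV compares the method with arbitrary codes. Section V gives two examples, and Section VI concludes.

## II. PROBLEM STATEMENT AND BACKGROUND

There are $N$ sensors. Sensor $k$ observes a scalar $x_k$, and the fusion center estimates a random vector $\theta$. All variables have mean zero and known finite second moments. After whitening $(\theta,x)$, we may write
$$x_k=a_k^Tz,\qquad \theta=Fz,\qquad \mathbb E\,zz^T=I .$$
This covers every correlation structure of the signal and the noise. It suffices to estimate $z$ and put $\hat\theta=F\hat z$.

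Throughout, $\log$ is binary, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_q$ is the $L^q$ norm, and $\preceq$ is the positive semidefinite order. We assume that, for some $\kappa\ge1$,
$$\|c^Tx\|_q\le\kappa q\,\|c^Tx\|_2\qquad(c\in\mathbb R^N,\ q\ge2).\tag{1}$$
By Borell's lemma [17], this holds with an absolute $\kappa$ for every centered log-concave $x$, including every Gaussian $x$.

A *one-shot scheme with $B$ bits* uses a shared seed $\omega$, independent of the data. Sensor $k$ sends a function of $(x_k,\omega)$ of length $b_k(\omega)$ bits, where $\sum_k b_k(\omega)\le B$ for every $\omega$. For any one weighted MSE, some value of the seed is at least as good as the average, so the scheme can then be made deterministic.

The benchmark is indexed by precisions $p\in[0,\infty)^N$. Define
$$G(p)=\sum_kp_ka_ka_k^T,\qquad P(p)=(I+G(p))^{-1},$$
$$R(p)=\tfrac12\log\det(I+G(p)),\qquad d(p)=\operatorname{tr}\big(G(p)P(p)\big).$$
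The matrix $P(p)$ is the error covariance of the best linear estimate of $z$ when independent noises of variances $1/p_k$ are added to the observations. For Gaussian data, Berger–Tung coding with Gaussian test channels approaches this error at sum rate $R(p)$ as the block length grows [7]. We call $d(p)$ the *effective dimension*.

From the eigenvalues of $G(p)$ we see that $d(p)\le(2\ln2)R(p)$, that $d(sp)$ increases with $s$, and that $\frac{\partial}{\partial s}R(sp)=d(sp)/(2s\ln2)$. Thus, for $t\ge1$,
$$P(p/t)\preceq tP(p),\qquad R(p)-R(p/t)\ge\tfrac12\,d(p/t)\log t .\tag{2}$$

We also use Burkholder's inequality [18] in the following form. For martingale differences $\xi_j$, constants $c_j$ and $q\ge2$,
$$\Big\|\sum_jc_j\xi_j\Big\|_q\le(q-1)\,|c|\,\max_j\|\xi_j\|_q .\tag{3}$$

## III. DISTRIBUTED ESTIMATION IN CORRELATED SENSOR NETWORK

The fusion center will predict each observation from messages that it has already decoded. The sensor does not know this prediction, so we need a quantizer that stays unbiased however poor the prediction is.

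**Definition 1** The *unbiased modulo quantizer* with base length $\beta$ uses a shared random integer $J\ge0$ with
$$\Pr(J\ge j)=\frac1{j(j+1)}\quad(j\ge1),\qquad\text{so that }\mathbb EJ=1 .$$
The sensor rounds its input $y$ at random to an adjacent integer $\nu$ with $\mathbb E[\nu\mid y]=y$, and sends $\nu\bmod2^{\beta+J}$.

Given a prediction $g$, put $L=2^{\beta-1}$. Let $\nu^{(j)}$ be the integer in $[g-2^jL,\ g+2^jL)$ that is congruent to $\nu$ modulo $2^{\beta+j}$. The fusion center knows $\nu^{(0)},\dots,\nu^{(J)}$ and outputs
$$\hat y=\nu^{(0)}+\sum_{j=1}^Jj(j+1)\big(\nu^{(j)}-\nu^{(j-1)}\big).$$

Fix $p$ and $\varepsilon\in(0,1)$, and write $P,R,d$ for $P(p),R(p),d(p)$. If $d\le\varepsilon$, no sensor is active and $\hat z=0$. Otherwise the method has four steps.

1) *Selection.* Put $A=I-P$, and let $u_k=P^{1/2}a_k/|P^{1/2}a_k|$ for the sensors with $p_ka_k\ne0$. Starting from $X=I$, repeat $m=\lceil3d/\varepsilon\rceil$ times the update
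$$X\leftarrow X-\frac A{3d}+u_ku_k^T,$$
where $k$ minimizes the new value of $\operatorname{tr}(AX^{-1})$. A sensor chosen $m_k\ge1$ times is active and gets the precision $p'_k=\varepsilon m_k/(a_k^TPa_k)$. The others get $p'_k=0$. Let $K$ be the number of active sensors, and put $y_k=\sqrt{p'_k}\,x_k$.

2) *Ordering.* For a set $S$ of active sensors and an active sensor $l\notin S$, let
$$\rho_l(S)=\min_{\operatorname{supp}c\subseteq S}\big\{\mathbb E(y_l-c^Ty)^2+1+|c|^2\big\}.\tag{4}$$
Number the active sensors so that sensor $k$ maximizes $\rho_l(\{1,\dots,k-1\})$ over $l\ge k$, and call this maximum $s_k^2$. The *level* of sensor $k$ is $i_k=\lfloor\log s_k\rfloor+1$.

3) *Quantization.* Sensor $k$ applies Definition 1 to $y_k$ with base length
$$\beta_k=i_k+\lceil\log(1920\kappa^2i_k^2)\rceil .$$
The roundings are independent. The integers $J_k$ are drawn independently and then conditioned on $\sum_kJ_k\le K/\varepsilon$.

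4) *Fusion.* The levels are decoded from highest to lowest. For sensor $k$, take the minimizer $c$ in (4), with $S$ the set of sensors of strictly higher level, and use the prediction $g_k=c^T\hat y$. Finally, output
$$\hat z=P(p')\sum_k\sqrt{p'_k}\,a_k\hat y_k .$$

Steps 1 and 2 use only the covariance, and all sensors transmit simultaneously. The performance of the method is as follows, with the overhead read as zero when $d=0$.

**Theorem 1** *Under (1), the method activates at most $4d/\varepsilon$ sensors, satisfies*
$$\mathbb E(\hat z-z)(\hat z-z)^T\preceq(1-\varepsilon)^{-2}P,$$
*and sends at most*
$$R+C\,d\log(2+R/d)$$
*bits, where $C$ depends only on $\varepsilon$ and $\kappa$.*

*Proof:* If $d\le\varepsilon$, then $I-P\preceq\varepsilon I$ and the claim is immediate. Assume $d>\varepsilon$, so that $K\le m\le4d/\varepsilon$. We need one lemma on the selection and one on the quantizer.

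**Lemma 1** *Step 1 is well defined, $P(p')\preceq(1-\varepsilon)^{-1}P$, and $R(p')\le R+3d$.*

*Proof:* The weights $\pi_k=p_ka_k^TPa_k$ satisfy $\sum\pi_k=d$ and $\sum\pi_ku_ku_k^T=A$. Let $\Phi(X)=\operatorname{tr}(AX^{-1})$. We show that the conditions $X\succ0$ and $\Phi(X)\le d$, which hold for $X=I$, are preserved.

The eigenvalues $\alpha_j$ of $AX^{-1}$ lie in $[0,d]$. Hence $Y=X-A/(3d)\succ0$, and $AY^{-1}$ has eigenvalues
$$\alpha'_j=\frac{\alpha_j}{1-\alpha_j/(3d)}\in[\alpha_j,\ \tfrac32\alpha_j].$$
So $\Phi(Y)\le3d/2$, and $\Delta=\Phi(Y)-\Phi(X)=\sum\alpha_j\alpha'_j/(3d)$ is nonnegative. It follows that
$$\sum_k\pi_k\,u_k^TY^{-1}AY^{-1}u_k=\sum_j(\alpha'_j)^2\ge3d\Delta\ge\Delta\sum_k\pi_k\big(1+u_k^TY^{-1}u_k\big).$$
For some $k$, the Sherman–Morrison formula therefore gives
$$\Phi(Y+u_ku_k^T)=\Phi(Y)-\frac{u_k^TY^{-1}AY^{-1}u_k}{1+u_k^TY^{-1}u_k}\le\Phi(X).$$

Let $U=\sum m_ku_ku_k^T$. The final $X$ is positive definite and $m/(3d)\ge1/\varepsilon$, so $\varepsilon U\succeq A-\varepsilon I$. Thus
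$$P^{1/2}(I+G(p'))P^{1/2}=P+\varepsilon U\succeq(1-\varepsilon)I .$$
Also $R(p')-R\le\frac12\log\det(I+\varepsilon U)\le\varepsilon m/(2\ln2)\le3d$. ∎

**Lemma 2** *In Definition 1, let $J$ be independent of $(\nu,g)$, and put $\zeta=\hat y-\nu$. Then $\mathbb E[\zeta\mid\nu,g]=0$. If $\nu-g=w_1+w_2$, then for all $\mu\in(0,1]$ and $t\ge2$,*
$$|\zeta|\le\frac{36L}{\mu^2}\left[\Big(\frac{2|w_1|}L\Big)^t+\Big(\frac{2|w_2|}L\Big)^{1+\mu}\right].\tag{5}$$

*Proof:* Let $v=|\nu-g|/L$, and let $j_0$ be the least $j\ge0$ with $v<2^j$. Then $\nu^{(j)}=\nu$ for $j\ge j_0$, so
$$\zeta=\sum_{j=1}^{j_0}\big(j(j+1)\mathbf 1\{J\ge j\}-1\big)\big(\nu^{(j)}-\nu^{(j-1)}\big).$$
Each term has conditional mean zero, and $\zeta=0$ if $v<1$.

Suppose $v\ge1$. The difference $\nu^{(j)}-\nu^{(j-1)}$ is a multiple of $2^jL$ of size at most $\frac32\cdot2^jL$, so its size is at most $2^jL$. Since $2^{j_0}\le2v$ and $2+\log v\le3v^{\mu/2}/\mu$,
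$$|\zeta|\le j_0(j_0+1)2^{j_0+1}L\le4Lv(2+\log v)^2\le36L\mu^{-2}v^{1+\mu}.$$
Now (5) follows from $1\le v\le2\max(|w_1|,|w_2|)/L$. ∎

We return to Theorem 1, and first analyze the method without the conditioning in step 3.

The numbers $s_k^2$ are the successive Cholesky pivots of $I+\mathbb E\,yy^T$, with the largest available pivot chosen each time. Hence
$$s_1\ge\dots\ge s_K\ge1,\qquad\sum_k\log s_k=R(p').\tag{6}$$
Let sensor $k$ have level $i$, and let $k_0$ be the first sensor of that level. Then $\rho_k(\{1,\dots,k_0-1\})\le s_{k_0}^2<4^i$. So the predictor $c$ of sensor $k$ satisfies
$$\mathbb E(y_k-c^Ty)^2+1+|c|^2\le4^i .\tag{7}$$

Put $e_k=\nu_k-y_k$ and $\zeta_k=\hat y_k-\nu_k$. Given $z$, the $e_k$ are independent and centered, with $|e_k|\le1$ and variance at most $1/4$. By Lemma 2, $\zeta_k$ has mean zero given $z$, all the roundings, and $J_1,\dots,J_{k-1}$.

We claim that every sensor $k$ of level $i$ satisfies
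$$\|\zeta_k\|_{q_i}\le\lambda_i,\qquad\text{where } q_i=4-\frac2i,\quad\lambda_i=2^{4-5i^2}.\tag{8}$$
We use downward induction on $i$. Write $\nu_k-g_k=w_1+w_2$, where
$$w_1=(y_k-c^Ty)+(e_k-c^Te),\qquad w_2=-c^T\zeta .$$
At the highest level, $w_2=0$. Choose $\mu=1/(3i^2)$ and $t=30\kappa i^2$. Then $q_i(1+\mu)\le q_{i+1}$, and step 3 gives
$$960\kappa^2i^22^i\le L<1920\kappa^2i^22^i .$$

By (1), (3) and (7),
$$\|w_1\|_{q_it}\le2\kappa\cdot4t\cdot2^i\le L/4 .$$
The vector $c$ is supported on higher levels, where $\|\zeta_j\|_{q_{i+1}}\le\lambda_{i+1}$ by induction. So (3) and (7) give
$$\|w_2\|_{q_i(1+\mu)}\le3\cdot2^i\lambda_{i+1}\le L/2 .$$
Taking the $L^{q_i}$ norm in (5), we obtain
$$\|\zeta_k\|_{q_i}\le324\,i^4L\,2^{-t}+1944\,i^42^i\lambda_{i+1}.$$
With $\chi=\kappa i^2\ge1$, the first term is at most $2^{20}\chi^32^{-29\chi}\le2^{-6\chi}\le\lambda_i/16$. The second equals $1944\,i^42^{-9i-5}\lambda_i\le\lambda_i/8$. This proves (8).

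In particular, $\mathbb E\zeta_k^2\le1/4$. The errors $\xi_k=\hat y_k-y_k=e_k+\zeta_k$ are therefore uncorrelated with each other and with $z$, and $\mathbb E\xi_k^2\le1$. Since
$$\hat z-z=P(p')\Big(-z+\sum_k\sqrt{p'_k}\,a_k\xi_k\Big),$$
the error matrix is at most $P(p')(I+G(p'))P(p')=P(p')$.

The event $\sum J_k\le K/\varepsilon$ is independent of the data and has probability at least $1-\varepsilon$. The matrix $(\hat z-z)(\hat z-z)^T$ is positive semidefinite, so conditioning on this event increases its expectation by a factor of at most $(1-\varepsilon)^{-1}$. Lemma 1 now gives the error bound.

Finally, $\beta_k\le\log s_k+2\log(1+\log s_k)+2\log\kappa+13$. By (6) and concavity, the number of bits is at most
$$R(p')+2K\log\Big(1+\frac{R(p')}K\Big)+K\Big(2\log\kappa+13+\frac1\varepsilon\Big).$$
This increases with $K$ and $R(p')$. Substituting $K\le4d/\varepsilon$ and $R(p')\le R+3d$ completes the proof. ∎

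The overhead can be reduced to a small fraction of the rate at the cost of a constant factor in the error.

**Corollary 1** *Under (1), for every $p$ and $\eta>0$ there is a one-shot scheme with at most $(1+\eta)R(p)$ bits and error matrix at most $C_\eta P(p)$. Here $C_\eta$ depends only on $\eta$ and $\kappa$.*

*Proof:* Take $\varepsilon=1/2$, and choose $c$ with $C\log(2+v)\le\eta v+c$ for all $v\ge0$. Apply Theorem 1 to $p/t$ with $t=4^c$. By (2), the error matrix is at most $4tP(p)$, and the number of bits is at most
$$(1+\eta)R(p/t)+c\,d(p/t)\le(1+\eta)R(p).\qquad∎$$

It remains to ask whether other one-shot quantizers could avoid the logarithmic overhead. They cannot, even if the MSE may grow by any fixed factor.

**Theorem 2** *For every $\Lambda\ge1$ there is $b_0$ with the following property. For every integer $\ell\ge1$ and every $b\ge b_0$, there is a Gaussian network of $2\ell$ sensors for which the precisions $p_k=4^b$ give*
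$$\ell\le d\le2\ell,\qquad\ell b\le R\le2\ell b,\qquad a_k^TPa_k\le4^{-b},$$
*and every one-shot scheme that estimates the $x_k$ with average MSE at most $\Lambda4^{-b}$ needs at least $R+\frac\ell5\log b$ bits.*

*Proof:* We first show that, at high resolution, two sensors gain only a bounded number of bits from their correlation.

**Lemma 3** *Let $x_1,x_2$ be jointly Gaussian with unit variances and correlation $\varrho=\sqrt{1-\delta^2}$, where $0<\delta\le1/2$. If a deterministic one-shot scheme with $B$ bits has $D=\mathbb E|\hat x-x|^2\le\exp(-8/\delta^2)$, then $B\ge\log(1/D)-13$.*

*Proof:* With $\varphi$ the standard normal density, the joint density is $f=\varphi(x_1)\varphi((x_2-\varrho x_1)/\delta)/\delta$. It is at least $\exp(-3/\delta^2)$ on $[-1,1]^2$. Put
$$\Delta=\sqrt D\exp(1.5/\delta^2)\le\exp(-2.5/\delta^2).$$
By Markov's inequality, the points of this square with $|\hat x-x|>\Delta$ have area at most 1.

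Divide $[-1,1]$ into equal windows of length between $\Delta/2$ and $\Delta$. Call the intersection of a window with a quantization cell a *piece*. For each window $V$,
$$\int_{\mathbb R}\inf_{x_1\in V}f(x_1,x_2)\,dx_2\ge\varphi(1)(1-\Delta/\delta)\ge\tfrac15 .$$
For fixed $x_2$, the estimate is constant on each piece of sensor 1. The squared error integrated over a piece of measure $v$ is at least $v^3/12$. Summing over the pieces gives $\sum v^3\le60D$. Hence the pieces of measure greater than $11\sqrt D$ have total measure less than $1/2$. The same holds for sensor 2.

There remains a set of area at least $4-3=1$ on which the error is at most $\Delta$ and both coordinates lie in pieces of measure at most $11\sqrt D$. Within this set, the points with a given message pair meet at most six windows on each axis, so they have area at most $(66\sqrt D)^2$. Thus $2^B\cdot66^2D\ge1$. ∎

Now take $\ell$ independent pairs as in Lemma 3, with $\delta^2=8/b$. The covariance eigenvalues of a pair are at least $\delta^2/2$, and
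$$R=\tfrac\ell2\log\big(1+2\cdot4^b+16^b\delta^2\big).$$
For large $b$, this gives the stated bounds on $d$ and $R$, as well as $R\le\ell\log(4^b\delta)+\ell$. The bound $a_k^TPa_k\le1/p_k$ always holds.

Fix a seed for which the average MSE is at most $\Lambda4^{-b}$, and decode by conditional means. By independence, each pair is then decoded from its own messages. Let pair $j$ use $B_j$ bits and have total MSE $D_j$. The mean of the $D_j$ is at most $2\Lambda4^{-b}$.

The Gaussian rate-distortion bound gives $B_j\ge\log(\delta/D_j)$ for every pair. For large $b$, at least half of the pairs have $D_j\le4\Lambda4^{-b}\le\exp(-b)$, and Lemma 3 applies to them. By Jensen's inequality,
$$\sum_jB_j\ge\ell\log\frac{4^b\delta}{2\Lambda}+\frac\ell2\log\frac1\delta-13\ell\ \ge\ R+\frac\ell4\log b-\ell(16+\log\Lambda).$$
This is at least $R+\frac\ell5\log b$ when $b_0$ is large enough. ∎

## IV. QUASI-OPTIMALITY FOR FIELDS AND HETEROGENEOUS SENSOR NETWORK

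We now compare the method with arbitrary codes. A *block code of rate $B$* acts on $T$ independent snapshots, for any $T$. It produces a message $M$ that is prefix-free given the seed and has expected length at most $TB$. Its errors are averaged over the snapshots.

In a *centralized* code, one encoder sees all the observations and the field itself. In an *interactive* code, the sensors write bits on a public board. The board and the seed determine who writes next and when to stop, and each bit may also depend on the writer's $T$ observations. This includes feedback from the fusion center.

Below, $C_\eta$ denotes a constant that depends only on $\eta>0$.

**Theorem 3** *Let $x_k=\theta_k+n_k$, where $\theta_k$ is the field at site $k$ and $\mathbb En_k^2=\sigma_k^2$. Assume that $x$ is log-concave, for example Gaussian. Suppose that a centralized code of rate $B$ has MSE at most $D_k>0$ at each site $k$. Then there is a one-shot scheme with at most $(1+\eta)B$ bits such that*
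$$\mathbb E(\hat\theta_k-\theta_k)^2\le C_\eta\,(D_k+\sigma_k^2)\qquad\text{for all }k .$$

*Proof:* The following lemma converts an arbitrary error matrix into precisions.

**Lemma 4** *Let $G_1,\dots,G_N\succeq0$ and $0\prec E\preceq I$, and suppose $\operatorname{tr}(EG_k)\le D_k$ with $D_k>0$. Then some nonnegative combination $G$ of the $G_k$ satisfies*
$$\det(I+G)\le1/\det E,\qquad\operatorname{tr}\big(G_k(I+G)^{-1}\big)\le4D_k\quad\text{for all }k .$$

*Proof:* Write $H=\sum p_kG_k$, and maximize $\ln\det(I+H)-2\sum p_kD_k$ over $p\ge0$. The maximum exists because the first term grows logarithmically. At a maximizer, $\operatorname{tr}(G_k(I+H)^{-1})\le2D_k$, with equality when $p_k>0$. Hence $\tau=\operatorname{tr}(H(I+H)^{-1})$ equals $2\sum p_kD_k$. Since $E\preceq I$,
$$\ln\det(I+H)+\ln\det E\le\ln\det(I+E^{1/2}HE^{1/2})\le\operatorname{tr}(EH)\le\tau/2 .$$
By concavity, $\ln\det(I+H/2)\le\ln\det(I+H)-\tau/2$. So $G=H/2$ has both properties. ∎

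Let $z$ be a whitening of $x$ alone, so that $z$ is log-concave. Let $E$ be the time-averaged error matrix of its conditional mean given $(M,\omega)$. By the triangle inequality, $a_k^TEa_k\le2(D_k+\sigma_k^2)$.

We use the slicing theorem [19] in its entropy form [20]. It states that, for an absolute constant $c_0\ge1$, every log-concave vector in $\mathbb R^j$ with identity covariance has differential entropy at least $\frac j2\log(2\pi e/c_0)$. For Gaussian vectors this is elementary, with $c_0=1$.

Project $z$ onto the eigenvectors of $E$ whose eigenvalues are below $1/c_0$. The information in $M$ about this projection is at most $B$ per snapshot. Let $\tilde E$ be $c_0E$ with its eigenvalues truncated at 1. The entropy bound above, the Gaussian maximum entropy bound, and concavity of $\log\det$ give
$$B\ge-\tfrac12\log\det\tilde E .$$

Apply Lemma 4 to $\tilde E$ and $G_k=a_ka_k^T$. It yields $p$ with $R(p)\le B$ and $a_k^TP(p)a_k\le8c_0(D_k+\sigma_k^2)$. Now apply Corollary 1, put $\hat\theta_k=a_k^T\hat z$, and use the triangle inequality once more. ∎

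By Theorem 2, the factor $1+\eta$ cannot be replaced by 1 in Corollary 1 or in Theorem 3, even for two noiseless Gaussian sensors.

Below the noise level, a centralized encoder is no longer a fair benchmark, since it can average many sensors at no cost. We therefore turn to interactive codes.

**Theorem 4** *Let $\theta\sim\mathcal N(0,I_r)$ and $x_k=h_k^T\theta+n_k$. Assume that the noises $n_k\sim\mathcal N(0,\sigma_k^2)$, $\sigma_k>0$, are independent of each other and of $\theta$. Let an interactive code of rate $B$ estimate $\theta$ with error matrix $E$. In each of the following cases, a one-shot scheme with at most $(1+\eta)B$ bits has an error matrix $E'$ as stated.*

*(a) For arbitrary $h_k$ and $\sigma_k$,*
$$(\det E')^{1/r}\le C_\eta(\det E)^{1/r}.$$
*For a scalar parameter, this compares the MSEs.*

*(b) If the $\sigma_k$ are equal, and the field covariance $(h_k^Th_l)$ is invariant under a transitive group of permutations of the sensors, then*
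$$\sum_kh_k^TE'h_k\le C_\eta\sum_kh_k^TEh_k .$$

*Proof:* We may assume that the code decodes by conditional means, so $E\preceq I$. For $0\le\gamma_k<\sigma_k^{-2}$, put
$$Q(\gamma)=\Big(I+\sum_k\gamma_kh_kh_k^T\Big)^{-1},\qquad\Psi(\gamma)=-\tfrac12\sum_k\log(1-\gamma_k\sigma_k^2).$$
The precisions $p_k=\gamma_k/(1-\gamma_k\sigma_k^2)$ give the benchmark error matrix $Q(\gamma)$ for $\theta$, and
$$R(p)=-\tfrac12\log\det Q(\gamma)+\Psi(\gamma).\tag{9}$$

The next lemma is a form of the outer bound of [21], whose tightness for the determinant criterion with long blocks is known [22]. We include a proof that covers interaction.

**Lemma 5** *There is $\gamma$ such that $E\succeq Q(\gamma)$ and $B\ge-\frac12\log\det E+\Psi(\gamma)$.*

*Proof:* Let $\mathcal F$ be generated by $M$, $\omega$ and all snapshots of $\theta$. Given the seed, the observations that produce a given transcript form a product set. Hence the noise sequences of different sensors remain independent given $\mathcal F$.

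Define $\gamma_k$ by letting $\sigma_k^2(1-\gamma_k\sigma_k^2)$ be the time average of $\mathbb E\operatorname{Var}(n_k\mid\mathcal F)$. For the whole sequences,
$$TB\ge I(\theta;M\mid\omega)+\sum_kI(n_k;M\mid\theta,\omega).$$
The Gaussian maximum entropy bound and concavity give the rate inequality. In particular, $\gamma_k<\sigma_k^{-2}$ and $E\succ0$.

In each snapshot, let $S=\theta-\sum_kh_kn_k/\sigma_k^2$. This Gaussian vector is uncorrelated with the observations, hence independent of them and of the seed. Therefore $\mathbb E\,S(\theta-\hat\theta)^T=I$. The same identity holds for $\bar S=\mathbb E[S\mid\mathcal F]$, because $\theta-\hat\theta$ is $\mathcal F$-measurable.

By conditional independence, the time average of $\mathbb E\,\bar S\bar S^T$ is
$$I+\sum_k\frac{h_kh_k^T}{\sigma_k^2}-\sum_k(1-\gamma_k\sigma_k^2)\frac{h_kh_k^T}{\sigma_k^2}=Q(\gamma)^{-1}.$$
The matrix Cauchy–Schwarz inequality now gives $E\succeq Q(\gamma)$. ∎

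For (a), choose $s\in[0,1]$ with $\det Q(s\gamma)=\det E$. By (9) and Lemma 5, the corresponding rate is at most $B$. Corollary 1 gives $E'\preceq C_\eta Q(s\gamma)$, as required.

For (b), put $G_1=\sum_kh_kh_k^T$, which we may assume is nonzero, and $D=\operatorname{tr}(EG_1)$. Both $\Psi(\gamma)$ and $\operatorname{tr}(Q(\gamma)G_1)$ are convex and invariant under the group. So the mean $\bar\gamma$ of the $\gamma_k$ satisfies
$$\Psi(\bar\gamma\mathbf 1)\le\Psi(\gamma),\qquad\operatorname{tr}\big(Q(\bar\gamma\mathbf 1)G_1\big)\le D .$$
Lemma 4, applied to the single matrix $G_1$, gives $\gamma_0\ge0$ with
$$\det(I+\gamma_0G_1)\le1/\det E,\qquad\operatorname{tr}\big(G_1(I+\gamma_0G_1)^{-1}\big)\le4D .$$
Give every sensor the value $\min(\bar\gamma,\gamma_0)$. The rate (9) is then at most $B$, and the benchmark distortion is at most $4D$. Corollary 1 completes the proof. ∎

## V. EXAMPLES

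We evaluate Theorem 1 with $\varepsilon=1/2$ in two Gaussian networks.

### A. Homogeneous Sensor Networks

Let $N$ noiseless sensors observe a bandlimited field whose covariance is $N/r$ times a projection of rank $r$. For an average MSE of $D\le1/4$, a centralized block code needs $\frac r2\log(1/D)$ bits.

The precisions $p_k=r/(ND)$ give $R=\frac r2\log(1+1/D)$ and $d<r$. The method therefore activates at most $8r$ sensors and reaches average MSE at most $4D$ with
$$\tfrac r2\log(1/D)+O\big(r\log\log(1/D)\big)$$
bits, however dense the network is.

### B. Heterogeneous Sensor Networks

Let $x_k=\theta+n_k$, with $\theta\sim\mathcal N(0,W^2)$ and independent Gaussian noises. Let $E_0=(\sum_{k\le K}\sigma_k^{-2})^{-1}$ be the BLUE variance of the $K$ best sensors, which is the benchmark in [1].

Take $p_k=\sigma_k^{-2}$ for these sensors and $p_k=0$ for the others. Then $R=\frac K2+\frac12\log(1+W^2/(2E_0))$, and the benchmark MSE is at most $2E_0$. The method reaches MSE at most $8E_0$ with $O(K+\log(1+W^2/E_0))$ bits. By comparison, uniform quantization of a range of order $W$ down to each noise level takes about $\sum_{k\le K}\log(W/\sigma_k)$ bits at high signal to noise ratio.

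## VI. CONCLUSIONS

For Gaussian or log-concave observations with known covariance, sensor selection and unbiased modulo quantization approach every Gaussian Berger–Tung point from a single observation per sensor. The overhead is $O(d\log(2+R/d))$ bits, and this order is necessary in the worst case when $R/d$ is large. In the settings of Theorems 3 and 4, a rate increase by a factor $1+\eta$ brings the error within a constant factor of that of arbitrary block codes, uniformly over the network.

The constants are large and have not been optimized. For arbitrary linear targets, our guarantee is relative to the Berger–Tung benchmark only, which lattice codes can beat [23].

## REFERENCES

[1] J. Li and G. AlRegib, "Rate-constrained distributed estimation in wireless sensor networks," *Proc. ICCCN*, 2006.

[2] J.-J. Xiao, S. Cui, Z.-Q. Luo, and A. J. Goldsmith, "Power scheduling of universal decentralized estimation in sensor networks," *IEEE Trans. Signal Process.*, 2006.

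[3] T. T. Cai and H. Wei, "Distributed Gaussian mean estimation under communication constraints: Optimal rates and communication-efficient algorithms," arXiv:2001.08877.

[4] D. Marco, E. J. Duarte-Melo, M. Liu, and D. L. Neuhoff, "On the many-to-one transport capacity of a dense wireless sensor network and the compressibility of its data," *Proc. IPSN*, 2003.

[5] A. Kashyap, L. A. Lastras-Montaño, C. Xia, and Z. Liu, "Distributed source coding in dense sensor networks," arXiv:0710.3974.

[6] D. L. Neuhoff and S. S. Pradhan, "Information rates of densely sampled data: Distributed vector quantization and scalar quantization with transforms for Gaussian sources," *IEEE Trans. Inf. Theory*, 2013.

[7] T. Berger, "Multiterminal source coding," in *The Information Theory Approach to Communications*, Springer, 1978; S.-Y. Tung, Ph.D. thesis, Cornell University, 1978.

[8] Y. Oohama, "Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder," *IEEE Trans. Inf. Theory*, 2005.

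[9] V. Prabhakaran, D. Tse, and K. Ramchandran, "Rate region of the quadratic Gaussian CEO problem," *Proc. ISIT*, 2004.

[10] O. Ordentlich and U. Erez, "Integer-forcing source coding," arXiv:1308.6552.

[11] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

[12] M. B. Cohen, J. Nelson, and D. P. Woodruff, "Optimal approximate matrix product in terms of stable rank," *Proc. ICALP*, 2016.

[13] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, 2015.

[14] P. Mayekar, A. T. Suresh, and H. Tyagi, "Wyner–Ziv estimators: Efficient distributed mean estimation with side-information," *Proc. AISTATS*, 2021.

[15] Y. Miao, "Universal refinement without interaction: Order-optimal 1-bit mean estimation," arXiv:2607.24358.

[16] I. Lau and J. Scarlett, "Non-adaptive 1-bit mean estimation: Minimax rates and the sample-interval tradeoff," arXiv:2609.08564.

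[17] S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies*, AMS, 2014, Sec. 2.4.

[18] D. L. Burkholder, "Sharp inequalities for martingales and stochastic integrals," *Astérisque* 157–158, 1988.

[19] B. Klartag and J. Lehec, "Affirmative resolution of Bourgain's slicing problem using Guan's bound," *Geom. Funct. Anal.*, 2025.

[20] S. Bobkov and M. Madiman, "The entropy per coordinate of a random vector is highly constrained under convexity conditions," *IEEE Trans. Inf. Theory*, 2011.

[21] E. Ekrem and S. Ulukus, "An outer bound for the vector Gaussian CEO problem," *IEEE Trans. Inf. Theory*, 2014.

[22] Y. Uğur, I. E. Aguerri, and A. Zaidi, "Vector Gaussian CEO problem under logarithmic loss and applications," *IEEE Trans. Inf. Theory*, 2020.

[23] D. Krithivasan and S. S. Pradhan, "Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function," arXiv:0707.3461.
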